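# An Optimal Pinsker Inequality for Composition of Sampled Gaussian Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy accountant for DP-SGD can report the KL divergence $K$ between training with and without a record. Pinsker's inequality turns this into the bound $\sqrt{K/2}$ on membership inference advantage. An unsampled Gaussian mechanism with the same divergence has the smaller advantage $2\Phi(\sqrt{K/2})-1$.

We prove that this smaller value bounds every composition of sampled Gaussian mechanisms in which each sampling rate is either below an absolute constant or at least $0.72$. The noise levels and the number of steps are arbitrary, and there is no error term. No smaller function of $K$ is valid at any sampling rate. For the remaining rates $q$, the bound holds after multiplying the divergence of each step by an explicit factor of at most $\min\{1/(1-q),\,3/2\}$.

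## 1 Introduction

Membership inference asks whether a given record was used to train a model. Mahloujifar, Sablayrolles, Cormode and Jha (2022) showed that the worst-case advantage against DP-SGD is the total variation distance between a Gaussian and a product of Gaussian mixtures. This distance can be estimated by sampling or by numerical composition (Gopi et al., 2021), but it is not a sum of per-step contributions.

The same paper gives a second bound: add the KL divergences of the steps and apply Pinsker's inequality. Its authors point out that this is loose for Gaussian noise and says nothing once $K>2$. For general distributions little can be recovered. The best general inequality (Fedotov et al., 2003) still behaves like $\sqrt{K/2}$ for small $K$, and allows an attack error of order $e^{-K}$ for large $K$. In contrast, a Gaussian mechanism with divergence $K$ has advantage

$$\mathsf G(K)=2\Phi\big(\sqrt{K/2}\big)-1 ,$$

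where $\Phi$ is the standard normal distribution function. This is at most $\sqrt{K/\pi}$, and $1-\mathsf G(K)=e^{-K/4+O(\log K)}$ for large $K$. We therefore ask:

> *Among all compositions of sampled Gaussian mechanisms with a given KL divergence, is the unsampled one the easiest to attack?*

**Our contributions.**

- **An optimal inequality.** The answer is yes when every sampling rate is at most an absolute constant $q_0$ or at least $0.72$. Rates and noise levels may vary between steps.
- **An explicit bound at every rate.** In general it suffices to inflate the divergence of a step by at most $\min\{1/(1-q),3/2\}$. Since $3/2<\pi/2$, this always improves on $\sqrt{K/2}$. At $q=0.02$ it is within about $1\%$ of the best possible function of $K$.
- **Closed forms.** Under the same conditions, the central limit formula for DP-SGD is an upper bound on the advantage at every finite number of steps. So is the Gaussian formula applied to a Rényi divergence of any order above one.

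We have not computed $q_0$, and we do not prove the exact inequality for $q_0<q<0.72$.

The curve $\mathsf G$ is familiar as an approximation. It arises from the central limit theorems of Dong et al. (2022) and Bu et al. (2020), which Zheng et al. (2020) refine by Edgeworth expansion. Cherubin et al. (2024) use a Gaussian approximation to obtain a formula for the advantage. These results are asymptotic or carry an error term.

The closest recent work is by Ertan and van Dijk (2026), who give a closed form for the related random-allocation scheme using the $\chi^2$ divergence. It loses a factor $\sqrt{\pi/2}$ at small advantage, and they note that the Gaussian limit gives no guarantee at finite size. To our knowledge, no earlier bound in terms of KL divergence reaches the Gaussian curve for sampled mechanisms.

## 2 Background

### 2.1 Total variation, KL divergence and convex order

Let $L=dP/dQ$, viewed as a random variable under $Q$. Then

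$$\mathbf{TV}(P,Q)=1-\mathbb E\min(1,L),\qquad \mathrm{KL}(P\|Q)=\mathbb E\,L\log L,\qquad D_\alpha(P\|Q)=\frac{\log \mathbb E L^\alpha}{\alpha-1}.$$

**Convex order.** Write $L\preceq L'$ if $\mathbb Ef(L)\le\mathbb Ef(L')$ for all convex $f$. Total variation increases in this order. The order passes to products of independent nonnegative factors, by replacing one factor at a time.

**Cut criterion** (Karlin and Novikoff, 1963). Suppose $L$ and $L'$ have equal means and are increasing functions of the same random variable. If $L'-L$ changes sign once, from negative to positive, then $L\preceq L'$.

### 2.2 The sampled Gaussian mechanism

Each record enters the batch independently with probability $q$. A query of $L_2$ sensitivity one is evaluated on the batch, and Gaussian noise of standard deviation $\sigma$ is added.

Throughout, $a=1/\sigma$, $Z\sim\mathcal N(0,1)$ and $y_0=\log\frac1{1-q}$. The likelihood ratio of $(1-q)\mathcal N(0,1)+q\mathcal N(a,1)$ against $\mathcal N(0,1)$ is

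$$L_{q,\sigma}=1-q+qR,\qquad R=e^{aZ-a^2/2}.$$

We write $k(q,\sigma)=\mathbb E\,L_{q,\sigma}\log L_{q,\sigma}$ for its divergence.

### 2.3 Gamma convolutions

A *generalized gamma convolution* (GGC) is an infinitely divisible law on $[0,\infty)$ with Lévy density $x^{-1}\int e^{-sx}U(ds)$ for a measure $U$. It has no drift if its support reaches $0$. We use two classical facts.

**Fact A** (Bondesson, 1992, Chapter 5). Let $f$ be a positive probability density on $(0,\infty)$. Suppose $-xf'(x)/f(x)$ extends analytically to $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part in the upper half-plane. Then $f$ is the density of a GGC. Such densities are called hyperbolically completely monotone, and they include the lognormal ones (Thorin, 1977).

**Fact B** (Steutel's theorem; see Schilling et al., 2012, Chapter 9). A mixture of exponential laws and a point mass at $0$ is infinitely divisible. Its Lévy density has the form $\int e^{-rx}\pi(dr)$ for a measure $\pi$.

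## 3 Membership inference and KL divergence

### 3.1 Security game

The adversary names a dataset and one extra record. A fair coin decides whether the record is added. The adversary sees the outputs of $T$ sampled Gaussian mechanisms and guesses the coin. Queries may depend on earlier outputs, while the parameters $(q_i,\sigma_i)$ are fixed in advance.

Let $\mathbf{Adv}$ be the largest value of $2\Pr[\text{correct}]-1$ over all queries and adversaries. Mahloujifar et al. (2022) prove that

$$\mathbf{Adv}=1-\mathbb E\min\Big(1,\prod_{i=1}^T L_{q_i,\sigma_i}\Big),\tag{1}$$

with independent factors. For unequal parameters, see also Zhu et al. (2022, Theorems 10 and 11). The KL divergence of this product is $K=\sum_i k(q_i,\sigma_i)$.

### 3.2 What a bound in terms of KL divergence can achieve

**Lemma 1.** $\ \frac12q^2a^2\le k(q,\sigma)\le\frac12q^2(e^{a^2}-1)$.

*Proof.* A law with mean $qa$ has divergence at least $q^2a^2/2$ from $\mathcal N(0,1)$.

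For the upper bound, $k$ and $\partial_qk$ vanish at $q=0$. The second derivative $\partial_q^2k=\mathbb E\frac{(R-1)^2}{1-q+qR}$ is convex in $q$ and equals $e^{a^2}-1$ at both $q=0$ and $q=1$. ∎

**Proposition 2.** Fix $q\in(0,1]$ and $K>0$. There are compositions with all rates equal to $q$ and divergence at most $K$ whose advantage is at least $\mathsf G(K)-o(1)$ as $T\to\infty$.

*Proof.* Choose $a$ so that $Tq^2(e^{a^2}-1)=2K$, and apply Lemma 1. Divide the sum of the $T$ standardized outputs by $\sqrt T$. The result is $\mathcal N(0,1)$ without the record and converges to $\mathcal N(\sqrt{2K},1)$ with it. Threshold at $\sqrt{K/2}$. ∎

**Remark 3.** The bound $\mathbf{TV}\le\mathsf G(\mathrm{KL})$ fails for general Gaussian mixtures. Take $Q=\mathcal N(0,1)$ and $P=(1-p)\mathcal N(1,1)+p\mathcal N(-2,1)$. Equality holds at $p=0$. There $\mathsf G(\mathrm{KL})$ has derivative $-3\Phi'(1/2)<-1$ in $p$, while $\mathbf{TV}$ is $1$-Lipschitz in $p$.

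**Remark 4.** The direction of the divergence matters. As $\sigma\to0$, the reverse divergence tends to $Ty_0$ and the advantage tends to $1-e^{-Ty_0}$. This exceeds $\mathsf G(Ty_0)$ for large $T$. We use the direction that Rényi accountants compute (Mironov et al., 2019).

## 4 The Gaussian Pinsker inequality for compositions

**Theorem 5.** There is an absolute constant $q_0>0$ such that every composition of sampled Gaussian mechanisms satisfies

$$\mathbf{Adv}\le\mathsf G\Big(\sum_{i=1}^Tc(q_i)\,k(q_i,\sigma_i)\Big),$$

where

$$c(q)=\begin{cases}1,& q\le q_0\ \text{ or }\ q\ge0.72,\\[4pt] \min\Big\{\dfrac1{1-q},\ \dfrac{0.41}{q^2}\log\dfrac1{1-q}\Big\},&\text{otherwise.}\end{cases}$$

We always have $c(q)\le3/2$. For $q\le1/3$ use the first expression in the minimum. The second is convex in $q$ and is below $3/2$ at both $1/3$ and $0.72$.

The proof replaces each step by a more informative one whose privacy loss is a sum of exponential jumps. For such steps the advantage can be bounded on a well-chosen contour.

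**Definition 6.** Let $m$ be a finite measure on $(0,\infty)$ with total mass $|m|$. Let $S$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity

$$\Pi_m(dy)=\Big(\int\rho(\rho+1)e^{-(\rho+1)y}\,m(d\rho)\Big)dy .$$

Set $\Lambda_m=e^{S-|m|}$ and

$$\mathrm{cost}(m)=\int\kappa(\rho)\,m(d\rho),\qquad \kappa(\rho)=\frac4{(\sqrt\rho+\sqrt{\rho+1})^2}.$$

Direct integration gives, for $\operatorname{Re}\theta\le1$ and $x\ge0$,

$$\log\mathbb E\Lambda_m^\theta=\int\frac{\theta(\theta-1)}{\rho+1-\theta}\,m(d\rho),\qquad \int(e^y-1-x)_+\,\Pi_m(dy)=\int(1+x)^{-\rho}\,m(d\rho).\tag{2}$$

Thus $\mathbb E\Lambda_m=1$, and independent products correspond to sums of measures. With $u=\sqrt{1+1/\rho}$ we also have

$$\kappa(\rho)=4\,\frac{u-1}{u+1}\le2\log u=\log(1+1/\rho).\tag{3}$$

**Lemma 7.** $\ 1-\mathbb E\min(1,\Lambda_m)\le\mathsf G(\mathrm{cost}(m))$.

The proof is in Appendix A. Say that a step *can be replaced at cost $C$* if $L_{q,\sigma}\preceq\Lambda_m$ for some $m$ with $\mathrm{cost}(m)\le C$. It remains to replace each step at cost $c(q)k(q,\sigma)$.

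### 4.1 Warm up: Large sampling rates

**Lemma 8.** A step with $q<1$ can be replaced at cost $0.41\,y_0a^2/2$. If also $q\ge0.72$, it can be replaced at cost $q^2a^2/2$.

*Proof.* Suppose $\gamma>0$ and $M\ge y_0$ satisfy

$$(1-e^{-y})^2\le2\gamma(y-y_0+M)\quad\text{for all }y>0.\tag{4}$$

We show that the step can be replaced at cost $\gamma Ma^2$.

Let $B$ be a Brownian motion. The martingale $X_t=1-q+qe^{B_t-t/2}$ solves $dX=(X-1+q)\,dB$, and $X_{a^2}$ has the law of $L_{q,\sigma}$.

Let $S$ be the Feller diffusion $dS=\sqrt{2\gamma S}\,dB-\gamma S\,dt$ with $S_0=M$, and put $\tilde X=e^{S-M}$. For $\theta\le1$ we have $\mathbb Ee^{\theta S_t}=e^{Mu_t}$, where $u'=\gamma(u^2-u)$ and $u_0=\theta$. Define $\rho$ by $1+1/\rho=e^{\gamma a^2}$. Then $u_{a^2}=\rho\theta/(\rho+1-\theta)$. By (2), $\tilde X_{a^2}$ has the law of $\Lambda_{M\delta_\rho}$, and by (3) its cost is at most $\gamma Ma^2$.

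Itô's formula gives $d\tilde X=\tilde X\sqrt{2\gamma(M+\log\tilde X)}\,dB$. By (4) with $y=y_0+\log x$, this volatility is at least that of $X$ at every $x>1-q$.

Following Hobson (1998), realize both processes as time changes of one Brownian motion. The clock of $\tilde X$ is then always ahead. The Brownian motion stopped at the later clock is nonnegative with terminal mean one, so it is uniformly integrable. Optional sampling and Jensen's inequality give $X_{a^2}\preceq\tilde X_{a^2}$.

We now choose the line in (4). The maximum of $(1-e^{-y})^2/y$ occurs where $e^y=1+2y$ and equals $0.4072\ldots$. So $2\gamma=0.41$ and $M=y_0$ are admissible.

For the second claim take the tangent at $y_0$, so that $\gamma=q(1-q)$ and $M=q/(2(1-q))$. If $q\ge0.72$, then $y_0>\log2$ and $2(1-q)y_0<0.713<q$, which gives $M>y_0$. The function $(1-e^{-y})^2$ is concave beyond $\log2$, so (4) holds there. It is convex on $[0,\log2]$, and (4) holds at both ends of that interval. ∎

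### 4.2 Small sampling rates

For small $q$ no line fits well, and we use the jumps of the lognormal law instead. Let $E$ be a standard exponential variable and define

$$g(b)=\int_0^\infty\frac{e^{-x/b}}{1+x}\,dx=\mathbb E\log(1+bE).$$

**Lemma 9.** There is a nondecreasing function $\eta:(0,\infty)\to(0,1)$, with $\eta(b)/b\to1/2$ as $b\to0$, for which the following holds. For each $h>0$ there is a measure $m_h$ of mass $h$, depending measurably on $h$, such that

$$\int(1+x)^{-\rho}m_h(d\rho)\ge\int_0^he^{-x/b}\,db\quad(x\ge0),\qquad \mathrm{cost}(m_h)\le\int_0^h(1-\eta(b))\,g(b)\,db .$$

The proof is in Appendix B.

By Fact A, $qR$ is a GGC without drift. Let $\nu$ be its Lévy measure and $U$ the measure from Section 2.3. Integration gives

$$C(x):=\int(\xi-x)_+\,\nu(d\xi)=\int e^{-x/b}\,n(db),\qquad n=\int\mathrm{Leb}_{[0,1/s]}\,U(ds).\tag{5}$$

The mass of $n$ is $C(0)=q$.

**Lemma 10.** A step with $q<1$ can be replaced at cost $\frac1{1-q}\int(1-\eta)g\,dn$. Moreover $\int g\,dn\le k(q,\sigma)$.

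*Proof.* Let $N_t$ be the subordinator with $N_1\sim qR$. Put $p_t=1-qt$ and $X_t=p_t+N_t$. Then $X$ is a martingale with $X_0=1$, $X_1\sim L_{q,\sigma}$ and $X_t\ge p_t$. By Taylor's formula, its generator sends $f$ to $\int_0^\infty f''(\,\cdot+x)C(x)\,dx$. Taking $f(z)=z\log z$ and using Jensen's inequality,

$$k(q,\sigma)=\int_0^1\mathbb E\int_0^\infty\frac{C(x)}{X_t+x}\,dx\,dt\ \ge\ \int_0^\infty\frac{C(x)}{1+x}\,dx=\int g\,dn .$$

Define

$$m^t=\int m_{1/(p_ts)}\,U(ds),\qquad m=\int_0^1m^t\,dt,\qquad C_t(x)=\int(1+x)^{-\rho}m^t(d\rho).$$

Lemma 9 and (5) give $C_t(x)\ge C(p_tx)/p_t$. Since $zC_t(x/z)$ increases with $z$,

$$zC_t(x/z)\ge C(x)\quad\text{whenever }z\ge p_t.\tag{6}$$

We now compare generators, as in Bergenthum and Rüschendorf (2006). Let $f$ be smooth, convex and Lipschitz. Put $F(t,z)=\mathbb Ef(z\Lambda_{m_{>t}})$, where $m_{>t}=\int_t^1m^s\,ds$. This function is convex and Lipschitz in $z$.

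By (2), $-\partial_tF=\int_0^\infty F_{zz}(t,z+x)\,zC_t(x/z)\,dx$. These integrals converge because $C$ and $C_t$ are bounded. Dynkin's formula and (6) give

$$\mathbb Ef(X_1)-\mathbb Ef(\Lambda_m)=\int_0^1\mathbb E\int_0^\infty F_{zz}(t,X_t+x)\big[C(x)-X_tC_t(x/X_t)\big]dx\,dt\le0 .$$

Such $f$ determine the convex order, so $L_{q,\sigma}\preceq\Lambda_m$.

Finally, $(1-\eta(b))g(b)/b$ is nonincreasing. Rescaling $b$ in Lemma 9 therefore gives $\mathrm{cost}(m^t)\le p_t^{-2}\int(1-\eta)g\,dn$. Integrate, using $\int_0^1p_t^{-2}dt=1/(1-q)$. ∎

The next lemma removes the factor $1/(1-q)$, uniformly in the noise level. It is proved in Appendix C.

**Lemma 11.** There is an absolute $q_0>0$ such that every step with $q\le q_0$ can be replaced at cost $k(q,\sigma)$.

*Proof of Theorem 5.* By continuity we may assume that all $q_i<1$. Lemmas 1, 8, 10 and 11 give measures $m_i$ with $L_{q_i,\sigma_i}\preceq\Lambda_{m_i}$ and $\mathrm{cost}(m_i)\le c(q_i)k(q_i,\sigma_i)$. Hence $\prod_iL_{q_i,\sigma_i}\preceq\Lambda_{m_1+\dots+m_T}$. Apply (1) and Lemma 7. ∎

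### 4.3 Numerical computation

**Corollary 12.** We have $\mathbf{Adv}\le2\Phi(\mu/2)-1$ for each of the following choices of $\mu$.

1. $\mu^2=\sum_ic(q_i)\,q_i^2\,(e^{1/\sigma_i^2}-1)$.
2. $\mu^2=\frac2\alpha\sum_ic(q_i)D_{\alpha,i}$, where $\alpha>1$ and $D_{\alpha,i}$ is the Rényi divergence of step $i$.
3. $\mu^2=\sum_iq_i^2/\sigma_i^2$, if all $q_i\ge0.72$.

*Proof.* The first follows from Theorem 5 and Lemma 1, and the third from Lemmas 7 and 8.

For the second we use a theorem of Chen (2023): if $f$ is convex and Lipschitz, then $\theta\mapsto\theta^{-1}\log\mathbb Ee^{\theta f(Z)}$ is convex. Take $f(Z)=\log L_{q,\sigma}$. At $\theta=1$ this function has value $0$ and slope $k$. The tangent inequality at $\theta=\alpha$ reads $D_\alpha\ge\alpha k$. ∎

When $c=1$, the first choice is the central limit formula of Bu et al. (2020). The third says that large batches give no more advantage than full batches with the same effective noise $\sigma_i/q_i$.

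The CIFAR-10 experiments of Mahloujifar et al. use $q=0.02$ for 50 epochs, so $T=2500$. The table uses the explicit factor $1/(1-q)$. Both bounds are evaluated at the estimate of $K$ from Lemma 1.

| $\sigma$ | estimate of $K$ | Pinsker | Theorem 5 |
|---|---|---|---|
| 2 | 0.142 | 0.267 | 0.213 |
| 1 | 0.859 | 0.656 | 0.493 |
| 0.75 | 2.458 | vacuous | 0.738 |

## 5 Conclusion

For small and for large sampling rates, the unsampled Gaussian mechanism has the largest membership advantage among compositions with a given KL divergence. An additive accountant can therefore use the Gaussian formula as a guarantee, with an explicit correction at the other rates. We conjecture that $c(q)=1$ is valid for all $q$. It would suffice to extend Lemma 11, which concerns a single step.

## A Proof of Lemma 7

The function $\kappa$ is bounded and continuous. So is the first integrand in (2) for each imaginary $\theta$. By weak approximation we may therefore assume that $m=\sum_jm_j\delta_{\rho_j}$ is nonzero and finitely supported.

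Put $K=\mathrm{cost}(m)$, $r_j=\rho_j+1$ and $A_j=m_j\rho_jr_j$. The exponent in (2) is the rational function

$$\psi(\theta)=\sum_jm_j\frac{\theta(\theta-1)}{r_j-\theta}=\sum_j\frac{A_j}{r_j-\theta}-|m|\theta-\sum_jm_j\rho_j .$$

**A pointwise bound.** For $\theta\ne0,1$ in the closed upper half-plane, let $\omega=\arg\frac\theta{1-\theta}\in[0,\pi]$. Project the vectors $\theta$ and $1-\theta$ on their bisector. The identities $1=\theta+(1-\theta)$ and $r_j-\theta=\rho_j\theta+r_j(1-\theta)$ give

$$1\ge(|\theta|+|1-\theta|)\cos\tfrac\omega2,\qquad|r_j-\theta|\ge(\rho_j|\theta|+r_j|1-\theta|)\cos\tfrac\omega2 .$$

Multiplying these and applying Cauchy–Schwarz yields

$$|r_j-\theta|\ge|\theta(1-\theta)|\,(\sqrt{\rho_j}+\sqrt{r_j})^2\cos^2\tfrac\omega2.$$

Hence, away from the poles,

$$4\cos^2(\omega/2)\,|\psi(\theta)|\le K.\tag{7}$$

**The contour.** We integrate along a curve on which $\psi$ is real. The same kind of curve appears in Biane (1997) and Kwaśnicki (2019). For $\theta=x+iy$,

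$$\operatorname{Im}\psi(\theta)=y\Big(\sum_j\frac{A_j}{|r_j-\theta|^2}-|m|\Big).$$

Let $y(x)$ be the positive root of the bracket if there is one, and $0$ otherwise. This function is continuous, piecewise algebraic and compactly supported. It is positive at each $r_j$, and $\psi$ is real on its graph.

Moreover, $\psi$ decreases along the graph. Where $y(x)=0$, we have $\psi'(x)\le0$. Elsewhere set

$$u=\sum_j\frac{A_j(r_j-x)}{|r_j-\theta|^4},\qquad v=\sum_j\frac{A_jy}{|r_j-\theta|^4}>0.$$

Then $\psi'(\theta)=2iy(u+iv)$ and $y'(x)=u/v$. So the derivative along the graph is $-2y(u^2+v^2)/v<0$.

On $(-\infty,\min_jr_j)$ the function $\psi$ is strictly convex and vanishes at $0$ and $1$. The graph thus first leaves the real axis at the minimizer $x_0\in(0,1)$, and it passes strictly above $1$. Let $\Gamma$ be its part over $[x_0,\infty)$.

**Integration.** For $z>0$,

$$\min(1,z)=\frac1{2\pi i}\int_{x_0-i\infty}^{x_0+i\infty}\frac{z^\theta\,d\theta}{\theta(1-\theta)}.$$

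Take expectations at $z=\Lambda_m$ and use conjugate symmetry. The upper half of the line can be deformed to $\Gamma$: no singularity is crossed, and the integrand is $O(|\theta|^{-2})$ for large $\theta$ with $\operatorname{Re}\theta\ge x_0$.

Since $d\theta/(\theta(1-\theta))=d\log\frac\theta{1-\theta}$, we obtain

$$\mathbb E\min(1,\Lambda_m)=\frac1\pi\int_\Gamma e^\psi\,d\omega=\frac1\pi\int_\Gamma\omega\,d(-e^\psi).$$

The boundary terms vanish because $\omega=0$ at $x_0$ and $e^\psi\to0$ at infinity.

Along $\Gamma$, $e^\psi$ decreases to $0$ from $e^{\psi(x_0)}$, which is at least $e^{-K/4}$ by (7). Fix $\omega_0\in(0,\pi)$. By (7), we have $\omega>\omega_0$ wherever $e^\psi<e^{-K/(4\cos^2(\omega_0/2))}$. So the positive measure $d(-e^\psi)$ gives the set $\{\omega>\omega_0\}$ at least that much mass. Integrating over $\omega_0$,

$$\mathbb E\min(1,\Lambda_m)\ge\frac1\pi\int_0^\pi\exp\Big(-\frac K{4\cos^2(\omega_0/2)}\Big)d\omega_0=2\Phi\big(-\sqrt{K/2}\big).$$

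The last equality is the formula of Craig (1991). ∎

## B Proof of Lemma 9

We cut $(0,h]$ into intervals and assign one atom to each. For $v>0$ put

$$u=\frac{\sinh v}v,\qquad\ell=u^2-1,\qquad\rho=\frac1\ell,\qquad b_\pm(v)=\frac\ell u\,e^{\pm v}.$$

Let $B$ be uniform on $I_v=[b_-(v),b_+(v)]$.

**Step 1: $\mathbb Ee^{-x/B}\le(1+x)^{-\rho}$ for $x\ge0$.**

The right side is the Laplace transform of the gamma law of shape $\rho$. We compute

$$\mathbb EB^{-1}=\rho,\qquad\mathbb EB^{-2}=\rho(\rho+1),\qquad\mathbb EB^{-3}=\rho^3u^3\cosh v>\rho(\rho+1)(\rho+2).$$

The last inequality is $u\cosh v>2u^2-1$. It holds because

$$v\sinh v\cosh v+v^2-2\sinh^2v=\sum_{j\ge3}\Big(\frac j2-1\Big)\frac{(2v)^{2j}}{(2j)!}>0 .$$

Thus $D(x)=(1+x)^{-\rho}-\mathbb Ee^{-x/B}$ has a triple zero at $0$, with $D'''(0)>0$. As $D\to+\infty$ at $-1$, it has a fourth zero in $(-1,0)$.

The density of $1/B$ is proportional to $s^{-2}$ on an interval. There the ratio of the gamma density to it is proportional to $s^{\rho+1}e^{-s}$, which is unimodal. So the difference of the two densities changes sign at most four times on $(0,\infty)$.

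By Descartes' rule for Laplace transforms, $D$ has at most four zeros in $(-1,\infty)$, counted with multiplicity. Hence $D>0$ on $(0,\infty)$.

**Step 2: $\log(1+\ell)<\mathbb Eg(B)$.**

Put $\lambda=\log u$ and $w=v\coth v-1$. Then $\mathbb E\log B=\log\ell+w-\lambda$. Since $g$ is strictly convex in $\log b$, it suffices to show that

$$g(\ell e^{w-\lambda})\ge\log(1+\ell)=2\lambda.\tag{8}$$

Differentiation gives $\frac d{d\lambda}(w-\lambda)=(1-e^{-2\lambda})/w>0$. We also have

$$\log(1+\lambda)+(1+\lambda)e^{-2\lambda}\le1\qquad(0\le\lambda\le1).$$

Indeed, this holds at both endpoints. The derivative of the left side has the sign of $-\lambda+\sum_{j\ge3}(2\lambda)^j/j!$, which changes once, from negative to positive.

Consequently, at any $\lambda\in(0,1]$ where $w-\lambda<\log(1+\lambda)$,

$$\frac d{d\lambda}(w-\lambda)>\frac{1-e^{-2\lambda}}{\lambda+\log(1+\lambda)}\ge\frac1{1+\lambda}.$$

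The difference $w-\lambda-\log(1+\lambda)$ starts at zero and increases wherever it is negative, so it is nonnegative on $[0,1]$. Since $w-\lambda$ increases, $e^{w-\lambda}\ge1+\min(\lambda,1)$ for all $\lambda$.

If $\lambda\ge1$, Jensen's inequality gives $g(b)\ge\log(1+be^{\mathbb E\log E})\ge\log(1+b/2)$, and (8) follows.

If $\lambda\le1$, put $z=2\lambda$ and $J(z)=(1+z/2)(e^z-1)$. It suffices to show that $g(J(z))\ge z$. We have $J-z\ge z^2$, so

$$J'(J-z)-J^2=\tfrac12(e^z+1-z)(J-z)-z^2\ge0 .$$

Also $b^2g'(b)=b-g(b)$. Wherever $g(J(z))<z$, the derivative of $g(J(z))$ therefore exceeds $J'(J-z)/J^2\ge1$. Since $g(J(z))-z$ starts at zero, it is never negative. This proves (8).

**Step 3: assembling the intervals.**

Let $\delta(v)=1-\kappa(\rho)/\mathbb Eg(B)$. By (3) and Step 2, $\delta$ is positive and continuous. It tends to $1$ as $v\to\infty$, because $\kappa\le4$.

As $v\to0$ we have $b_\pm\sim\ell$ and $\mathbb EB=\ell v\coth v=\ell+\ell^2+o(\ell^2)$. From $g(b)=b-b^2+O(b^3)$ we get $\mathbb Eg(B)=\ell+o(\ell^2)$. Meanwhile $\kappa(1/\ell)=\ell-\ell^2/2+O(\ell^3)$. Hence $\delta(v)\sim b_+(v)/2$.

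The function $b_+$ increases continuously from $0$ to $\infty$. Thus $\eta(b)=\inf\{\delta(v):b_+(v)\ge b\}$ is positive and nondecreasing, with $\eta(b)\sim b/2$ at $0$.

Given $h$, define $v_j$ by $b_+(v_1)=h$ and $b_+(v_{j+1})=b_-(v_j)$. These endpoints tend to $0$, since otherwise their ratios $e^{-2v_j}$ would stay bounded away from $1$. Let $m_h$ put mass $|I_{v_j}|$ at $\rho(v_j)$ for each $j$.

Step 1 gives the first claim of the lemma. The second follows because $\eta\le\delta(v)$ on $I_v$. ∎

## C Proof of Lemma 11

### C.1 Low noise: $a\ge1$

Let $B_a$ have the law of $b/q$ under the probability measure $n/q$ from (5). By scaling, this law does not depend on $q$. By Lemma 10 it suffices to show that

$$\mathbb E\big[\eta(qB_a)\,g(qB_a)\big]\ge q\,\mathbb E\,g(qB_a).\tag{9}$$

Formula (5) shows that the $j$th cumulant of $R$ is $j!\,\mathbb EB_a^{j-1}$. It also gives $-\log\mathbb Ee^{-R}=\mathbb E(1+B_a)^{-1}$. As $a\to\infty$ we have $R\to0$ in probability, so $B_a\to\infty$ in probability.

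Choose $c_1>0$ with $\eta(b)\ge c_1\min(b,1)$. Choose $A\ge1$ such that $\Pr[B_a\ge2/c_1]\ge1/2$ for all $a\ge A$. For such $a$ and $q\le c_1/2$, we get $\mathbb E\,\eta(qB_a)\ge q$. Since $\eta$ and $g$ are nondecreasing, Chebyshev's association inequality gives (9).

For $1\le a\le A$, the third moment of $B_a$ is bounded. The bounded functions $\eta(b)g(b)/b^2$ and $g(b)/b$ tend to $1/2$ and $1$ as $b\to0$. So, as $q\to0$, the ratio of the two sides of (9) converges uniformly on $[1,A]$ to

$$\frac{\mathbb EB_a^2}{2\,\mathbb EB_a}=\frac{(e^{a^2}-1)(e^{a^2}+2)}6\ge\frac{(e-1)(e+2)}6>1.35 .$$

Thus (9) holds for all $a\ge1$ once $q$ is below an absolute constant.

### C.2 High noise: $a\le1$

Here we stretch the privacy loss slightly, so that it takes the form in Definition 6. All constants are absolute, and $q$ is assumed small.

**Construction.** Let $W=aZ-a^2/2$. Then $L_{q,\sigma}=e^{Y(W)-y_0}$, where $Y(w)=\log(1+\frac q{1-q}e^w)$ solves

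$$Y'=1-e^{-Y}=\frac Y{\sqrt{\tau(Y)}},\qquad Y(0)=y_0,\qquad\tau(y)=\Big(\frac y{1-e^{-y}}\Big)^2 .$$

On $[0,\infty)$ the function $\tau$ is convex with bounded second derivative, and $\tau(0)=\tau'(0)=1$. Let $\alpha+\beta y$ be its tangent at $y_0$. Then $\beta\ge1$, and $\alpha,\beta\to1$ as $q\to0$. Define $F$ by

$$F'=\frac F{\sqrt{\alpha+\beta F}},\qquad F(0)=y_0.$$

Both $Y$ and $F$ are increasing bijections from $\mathbb R$ to $(0,\infty)$. Since $F'\le2F$ and $(\sqrt F)'\le1/2$,

$$y_0e^{-2|w|}\le F(w)\le y_0e^{2|w|},\qquad F(w)\le(\sqrt{y_0}+|w|/2)^2.\tag{10}$$

In particular, $|F(w)-y_0|\le Cq|w|e^{2|w|}$. At a point $y$, the right sides of the two differential equations differ by at most $Cy(y-y_0)^2$. Grönwall's inequality therefore gives

$$|F(w)-Y(w)|\le Cq^3|w|^3e^{7|w|}.\tag{11}$$

Write $O^*(x)$ for a random variable bounded in absolute value by $Cxe^{C|Z|}$. For $|d|\le1$, (10) gives $e^{F(W+d)}\le Ce^{Z^2/3}$. So $O^*$ terms remain integrable after multiplication by this weight.

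Let $h(d)=\mathbb Ee^{F(W+d)-y_0}$. By (11), $h(0)=1+O(q^3a^3)$. By (10), $h'\ge q/C$ on $[-1,1]$. Hence $h(d)=1$ for some $d=O(q^2a^3)$. Put $V=Y(W)-y_0$ and $\tilde V=F(W+d)-y_0$. Then

$$V=O^*(qa),\qquad\tilde V-V=O^*(q^3a^3).\tag{12}$$

Since $\tau(y)\ge\alpha+\beta y$, the difference of inverse functions $Y^{-1}-F^{-1}$ is nondecreasing. The cut criterion now gives $L_{q,\sigma}\preceq e^{\tilde V}$.

**The law of $e^{\tilde V}$.** Let

$$\Theta(x)=2\sqrt{1+x}+\log\frac{\sqrt{1+x}-1}{\sqrt{1+x}+1},\qquad\text{so that}\quad\Theta'(x)=\frac{\sqrt{1+x}}x.$$

The variable $X=\beta F(W+d)/\alpha$ satisfies $aZ=\sqrt\alpha\,(\Theta(X)+M)$, where

$$M=-\Theta(\beta y_0/\alpha)+(a^2/2-d)/\sqrt\alpha.$$

For small $q$ we have $M>0$. The density of $X$ is proportional to $(1+x)f(x)$, where $f$ is the probability density proportional to

$$x^{-1}(1+x)^{-1/2}\exp\Big(-\frac\alpha{2a^2}(\Theta(x)+M)^2\Big).$$

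Differentiating gives

$$-\frac{xf'(x)}{f(x)}=1+\frac x{2(1+x)}+\frac\alpha{a^2}\Big(2x+M\sqrt{1+x}-2\int_0^1\frac{r^2\,dr}{x+1-r^2}\Big).$$

Each term is analytic off $(-\infty,0]$ and has nonnegative imaginary part in the upper half-plane. By Fact A, $f$ is the density of a GGC variable $X_0$ without drift.

The size-biased law of $X_0$ is that of an independent sum $X_0+J$, where the density of $J$ is proportional to $x$ times the Lévy density of $X_0$. So $J$ is a mixture of exponentials. It follows that $X$ has the law of $X_0+IJ$ for an independent Bernoulli variable $I$.

By Fact B, $F(W+d)$ is infinitely divisible without drift, with a Lévy density $\int e^{-ry}\pi(dr)$. Its exponential moment is $e^{y_0}$. Hence $\pi$ is carried by $(1,\infty)$ and $\int\frac{\pi(dr)}{r(r-1)}=y_0$. Substituting $\rho=r-1$ shows that $e^{\tilde V}\sim\Lambda_m$ for a measure $m$ of mass $y_0$.

**The cost.** Let $\psi$ and $\tilde\psi$ be the cumulant generating functions of $V$ and $\tilde V$. Both vanish at $0$ and $1$. Put $H(s)=-s\log s-(1-s)\log(1-s)$. From (2), (3) and integration by parts,

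$$\mathrm{cost}(m)\le\int_0^1\frac{-\tilde\psi(s)}{s(1-s)}\,ds=\int_0^1H(s)\tilde\psi''(s)\,ds,\qquad k(q,\sigma)=\psi'(1)=\int_0^1s\,\psi''(s)\,ds .$$

Fix $s\in[0,1]$. By (12), replacing $V$ with $\tilde V$ changes $\mathbb Ee^{sV}$ and $\mathbb EVe^{sV}$ by $O(q^3a^3)$, and changes $\mathbb EV^2e^{sV}$ by $O(q^4a^4)$. Also $\mathbb Ee^{sV}\ge1-q$, and $\mathbb E|V|^je^{sV}=O(q^ja^j)$ for $j\le4$. Therefore

$$\tilde\psi''(s)=\psi''(s)+O(q^4a^4),\qquad\psi''(s)=\psi''(0)+s\,\psi'''(0)+O(q^4a^4).$$

Since $V=q(R-1)+O^*(q^2a^2)$,

$$\psi'''(0)=q^3(e^{a^2}-1)^2(e^{a^2}+2)+O(q^4a^4)\ \ge\ 3q^3a^4-O(q^4a^4).$$

Finally, $\int_0^1H=\frac12$ and $\int_0^1sH(s)\,ds=\frac14$. So

$$k(q,\sigma)-\mathrm{cost}(m)\ \ge\ \frac{\psi'''(0)}{12}-O(q^4a^4)\ \ge\ q^3a^4\Big(\frac14-O(q)\Big).$$

This is nonnegative for all $a\le1$ once $q$ is below an absolute constant. Together with Section C.1, this proves the lemma. ∎
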